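# Privacy and Statistical Tradeoffs in the Perturbed Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective perturbation makes a convex estimator differentially private by adding a random linear term to its objective. For bounded features, existing worst-case analyses need noise of order $\sqrt d$ on each of the $d$ coordinates, which rules the method out for high-dimensional regression. We show that for the Lasso, $d$ can be replaced by the number of selected variables, and that the resulting noise level is the smallest possible up to a constant. The proof treats a Lasso solution as a comparison between a top-set and a bottom-set, as in generalized rank-breaking. It yields a hierarchy of private estimators that adapts to unknown sparsity and removes the powers of $\log n$ from the known error bounds for private sparse regression.

## 1 Introduction

In low dimensions, one of the simplest ways to fit a model privately is to tilt the objective by a random linear function and call a standard solver. The method goes back to Chaudhuri et al. (2011), and Kifer et al. (2012) extended it to non-smooth penalties such as the $\ell_1$ norm. The main use of that penalty is in problems with far more features than records, and there the prescribed noise overwhelms the data. Private sparse regression has therefore been built on other algorithms. To our knowledge it has remained open whether the perturbed Lasso really needs this much noise.

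We answer this question with an idea from learning to rank. Khetan and Oh (2016) break a partial ranking into comparisons between a *top-set* and a *bottom-set*, and keep those whose top-set has at most $M$ items. They show that each comparison has a log-concave likelihood, and that the information it carries is bounded by the size of its top-set, however large the bottom-set is. A limit on what can be learned is what a privacy proof needs. We prove such a limit for the Lasso, where the selected variables form the top-set.

**Problem formulation.** A dataset is a list $D=(z_1,\dots,z_n)$, and two datasets are *neighbors* if they differ in one record. Two finite measures $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(S)\le e^\varepsilon P'(S)+\delta$ and $P'(S)\le e^\varepsilon P(S)+\delta$ for all measurable $S$. An algorithm is $(\varepsilon,\delta)$-differentially private if its output laws on any two neighbors are $(\varepsilon,\delta)$-close.

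Let $\mathcal L_D(\theta)=\sum_{j=1}^n\ell(\theta;z_j)$ for $\theta\in\mathbb R^d$. Throughout, we assume that for every record $z$:

- $\ell(\cdot;z)$ is convex and twice continuously differentiable, with $\partial^2\ell/\partial\theta_i^2\le1$ for all $i$;
- there is a set $V_z\subseteq[-1,1]^d$ of at most $K$ points whose convex hull contains $\nabla\ell(\theta;z)$ for all $\theta$.

For $z=(x,y)$ with $\|x\|_\infty\le1$, this covers the logistic loss and the regression loss $\log\cosh(y-\langle x,\theta\rangle)$, with $V_z=\{\pm x\}$ and $K=2$. It also covers a Plackett–Luce choice among $K$ alternatives with features in $[-\frac12,\frac12]^d$. The privacy results assume nothing else about the data.

**Objective perturbation.** For a random vector $Z$ and parameters $\lambda,\gamma>0$, the perturbed Lasso is

$$\widehat\theta=\arg\min_{\theta\in\mathbb R^d}\Big\{\mathcal L_D(\theta)+\lambda\|\theta\|_1+\frac\gamma2\|\theta\|_2^2-\langle Z,\theta\rangle\Big\}.\tag{1}$$

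The classical analysis calibrates $Z$ to the Euclidean norm of one record's gradient, which can be $\sqrt d$. It asks for noise of order $\sqrt{d\log(1/\delta)}/\varepsilon$ per coordinate. Each coordinate of $\nabla\mathcal L_D$ is at most $n$ in absolute value, so for $d\gg n^2$ the noise exceeds the contribution of the whole dataset.

**Contribution.** We prove that if only solutions with at most $M$ nonzero coordinates are released, then Laplace noise of scale

$$\sigma\asymp\frac{\min\{M,\sqrt{M\log(1/\delta)}\}}{\varepsilon}$$

is sufficient for fixed $K$, whatever the value of $d$. We also prove that this scale is necessary. Running through $M=1,2,4,\dots$ gives a private estimator that is not told the sparsity $s$. In sparse logistic and linear regression, its squared error is

$$O\left(\frac{s\log d}{n}+\frac{(s\log d)^2}{n^2\varepsilon^2}\min\Big\{s,\log\frac n\delta\Big\}\right).\tag{2}$$

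### 1.1 Related work

Redberg et al. (2023) sharpen the privacy analysis of objective perturbation, still in terms of Euclidean gradient norms. They stress that the gradient at the solution depends on the noise, a difficulty we resolve by log-concavity. The closest studies of (1) are by Sakata and Tanzawa (2026) and Tanzawa and Sakata (2026). The former points out the limitations of existing analyses in sparse high-dimensional problems and studies the mechanism through approximate message passing. That approach describes typical random data, whereas our guarantee holds for every pair of neighbors.

Other approaches to sparse regression change the algorithm. Kifer et al. (2012) and Thakurta and Smith (2013) select a support in a separate step. Gu and Cai (2026) give adaptive algorithms and minimax limits for recovering the support. Talwar et al. (2015) use a noisy Frank–Wolfe method.

For estimation without a condition on signal strength, the benchmark is the noisy iterative hard thresholding of Cai, Wang and Zhang (2021, 2023). They prove minimax lower bounds of order $s\log d/n+(s\log d)^2/(n\varepsilon)^2$. Their upper bounds require $s$ to be known, and multiply the second term by $\log(1/\delta)$ and a power of $\log n$. Cai, Li, Xia and Zhang (2023) adapt to $s$ at the price of further logarithms. Asi et al. (2023) obtain near-optimal sparse estimators under pure privacy, through a transformation that is not computationally efficient.

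Paying only for selected coordinates is familiar from the sparse vector technique (Dwork et al., 2009), one-shot top-$k$ selection (Durfee and Rogers, 2019; Qiao et al., 2021), and target charging (Cohen and Lyu, 2023). In those settings the scores are fixed in advance or depend only on earlier outputs. In the Lasso, the score of every variable depends on the final solution, and hence on all the noise at once.

We use three further known ideas. The density in Remark 2.1 is, apart from the deletions, the selective density of Tian Harris et al. (2016). The random skipping in Remark 2.3 is due to Cohen et al. (2023). The sparsity argument in Lemma 5.2 follows the approach of Zhang and Huang (2008) and Belloni and Chernozhukov (2013).

## 2 Order-$M$ objective perturbation

Write $g(\theta)=\nabla\mathcal L_D(\theta)+\gamma\theta$ and $H(\theta)=\nabla^2\mathcal L_D(\theta)+\gamma I$. The *top-set* of $\theta$ is $T=\{i:\theta_i\ne0\}$, and its *bottom-set* is $B=[d]\setminus T$. A vector $\theta$ solves (1) if and only if

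$$Z_i=g_i(\theta)+\lambda\operatorname{sign}(\theta_i)\quad(i\in T),\qquad |Z_i-g_i(\theta)|\le\lambda\quad(i\in B).\tag{3}$$

The solution thus determines the noise on the top-set, and only confines it to an interval on the bottom-set. We need the resulting likelihood in a more general experiment, in which variables may be deleted. All densities of $\widehat\theta$ are with respect to the sum, over $T\subseteq[d]$, of $|T|$-dimensional Lebesgue measure on the vectors with top-set $T$. For $T=\emptyset$ this measure is a unit mass at zero, and the determinant below is one.

**Remark 2.1.** *Fix $\lambda$. Let the $Z_i$ be independent with densities $f_i$. Independently delete each variable with probability $\eta\in[0,1)$, and solve (1) with the deleted variables constrained to zero. The solution has density*

$$\det H_{TT}(\theta)\prod_{i\in T}(1-\eta)f_i\big(g_i(\theta)+\lambda\operatorname{sign}\theta_i\big)\prod_{i\in B}\Big(\eta+(1-\eta)\int_{g_i(\theta)-\lambda}^{g_i(\theta)+\lambda}f_i\Big).\tag{4}$$

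The mechanism itself uses $\eta=0$ and the Laplace density $f(\xi)=e^{-|\xi|/\sigma}/(2\sigma)$. Define

$$W(\theta;v)=\prod_{i\in T}f\big(g_i(\theta)+v_i+\lambda\operatorname{sign}\theta_i\big)\prod_{i\in B}\int_{-\lambda}^{\lambda}f\big(g_i(\theta)+v_i+\xi\big)\,d\xi .$$

The density of $\widehat\theta$ given $\lambda$ is then $p_D(\theta\mid\lambda)=\det H_{TT}(\theta)\,W(\theta;0)$.

**Remark 2.2.** *For every $\theta$, the function $\log W(\theta;v)$ is concave in $v\in\mathbb R^d$.*

An *order-$M$ trial* with positive parameters $(\sigma,\gamma,\lambda_0)$ proceeds as follows.

1. Draw $Z_1,\dots,Z_d$ independently from $f$, and an independent exponential variable $Z_0$ with mean $\sigma$.
2. Solve (1) with $\lambda=\lambda_0+Z_0$.
3. Accept $\widehat\theta$ if its top-set has at most $M$ elements.

Its *accepted measure* is $P_D(S)=\mathbb P[\widehat\theta\in S\text{ and the trial accepts}]$.

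A rejection can also reveal information, so we combine trials in the following way. Given a fixed list of $N$ trials, draw one hidden number $\pi$ uniformly from $[0,1]$. Go through the list, running each trial with probability $\pi$, independently and with fresh noise. Return the first accepted solution, or a failure symbol $\bot$ if there is none.

**Remark 2.3.** *Suppose that for each trial in the list, the accepted measures on any two neighbors are $(\varepsilon_1,\delta_1)$-close, with $\varepsilon_1\le1/3$. Then the procedure is $(3\varepsilon_1,4N^2\delta_1)$-differentially private.*

The *hierarchical estimator* applies this procedure to the orders $M=1,2,4,\dots,2^{\lfloor\log_2n\rfloor}$, listed in increasing order and $R$ times each. The integer $1\le R\le n$ controls the failure probability, and $N=R(1+\lfloor\log_2n\rfloor)$. For $\varepsilon\in(0,1]$ and $\delta\in[0,1)$, the trials of order $M$ use

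$$\sigma_M=\frac{120\min\{M,\sqrt{M\Lambda}\}}{\varepsilon},\qquad\gamma_M=\frac{6M}{\varepsilon},\qquad\lambda_0=\lambda_M=4\sqrt{n\log d}+10\,\sigma_M\log d,\tag{5}$$

where $\Lambda=\log(4K^2N^2/\delta)$.

**Notations.** We take $n,d\ge2$, write $[d]=\{1,\dots,d\}$, and let $\|\theta\|_0$ be the number of nonzero entries of $\theta$. The matrix $H_{TT}$ is the principal submatrix of $H$ on $T$. When $\delta=0$ we set $\log(1/\delta)=\infty$.

## 3 Sparse curvature

The accuracy of the estimator depends on the curvature of the loss along sparse directions. For $s\ge1$ and $0<\mu\le\nu$, let $M_*$ be the least power of two that is at least $18(\nu/\mu)s$. We call $D$ *$(s,\mu,\nu)$-regular at $\theta^*$* if

$$\|\theta^*\|_0\le s,\qquad\|\nabla\mathcal L_D(\theta^*)\|_\infty\le2\sqrt{n\log d},\tag{6}$$

and, for every $\Delta$ with $\|\Delta\|_0\le M_*$,

$$\langle\nabla\mathcal L_D(\theta^*+\Delta)-\nabla\mathcal L_D(\theta^*),\Delta\rangle\ge n\mu\|\Delta\|_2^2\quad\text{if }\|\Delta\|_2\le1,\tag{7}$$

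$$\Delta^\top\nabla^2\mathcal L_D(\theta)\,\Delta\le n\nu\|\Delta\|_2^2\quad\text{for all }\theta.\tag{8}$$

These are the usual restricted convexity and smoothness conditions. They involve no incoherence and no lower bound on the nonzero coefficients. None of $s,\mu,\nu$ appears in (5).

## 4 Main Results

We first determine how much noise a trial needs, and then bound the error of the hierarchy. All proofs are in Section 5.

### 4.1 Upper bound on the required noise

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$, $\delta\in[0,1/4]$ and $L=\log(K^2/\delta)$. If*

$$\gamma\ge\frac{2M}{\varepsilon},\qquad\sigma\ge\frac{40\min\{M,\sqrt{ML}\}}{\varepsilon},$$

*then for all $d$, $n$ and $\lambda_0>0$, the accepted measures of an order-$M$ trial on any two neighbors are $(\varepsilon,\delta)$-close.*

Applying the theorem with $(\varepsilon/3,\delta/(4N^2))$ and using Remark 2.3 shows that **the hierarchical estimator is $(\varepsilon,\delta)$-differentially private on all datasets**. This includes pure privacy, $\delta=0$.

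The bottom-set has at least $d-M$ variables, each with a data-dependent likelihood, and yet its size does not enter the bound. When $M>L$ the proof does not use $Z_0$, so the theorem then holds for a fixed penalty $\lambda$ as well. We have not optimized the constants.

### 4.2 Lower bound on the required noise

**Theorem 4.2.** *Let $M\le d$ be even, $\varepsilon\in(0,1]$ and $0<\delta\le\varepsilon/88$. Consider an order-$M$ trial for the loss $\ell(\theta;z)=-\langle z,\theta\rangle$, $z\in[-1,1]^d$, with any $\gamma>0$, with $\lambda_0\ge\sigma\log(2d)$, and with $n\ge\lambda_0+2+2\sigma\log((M+1)/\delta)$. If its accepted measures on any two neighbors are $(\varepsilon,\delta)$-close, then*

$$\sigma\ge\frac{\sqrt{kM}}{8\varepsilon},\qquad\text{where }k=\min\Big\{\frac M2,\Big\lfloor\log_{11}\frac{\varepsilon}{8\delta}\Big\rfloor\Big\}.$$

For fixed $K$ and $\delta\le\varepsilon^2/100$, the two theorems agree up to a constant factor. The condition on $\lambda_0$ says that the penalty suppresses pure noise. The condition on $n$ says that a strong signal can overcome the penalty.

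### 4.3 Privacy and statistical tradeoff

A larger order admits denser solutions and requires more noise. The next theorem shows that the hierarchy stops by order $M_*$, and that stopping earlier does no harm.

**Theorem 4.3.** *Let $d\ge n\ge M_*$, and let $D$ be $(s,\mu,\nu)$-regular at $\theta^*$. Suppose that $\|\theta^*\|_2\le16\sqrt{\mu/\nu}\,\log d$ and $3\lambda_{M_*}\sqrt s<n\mu$. With probability at least $1-1/(R+1)-1/d$, the hierarchical estimator returns a vector with $\|\widehat\theta\|_0\le M_*$ and*

$$\|\widehat\theta-\theta^*\|_2\le\frac{3\lambda_{M_*}\sqrt s}{n\mu}=\frac{12}{\mu}\sqrt{\frac{s\log d}{n}}+\frac{3600\sqrt s\,\log d}{\mu\,n\varepsilon}\min\{M_*,\sqrt{M_*\Lambda}\}.$$

We make this explicit in two standard models. Let the records be i.i.d. with $\|x\|_\infty\le1$. Suppose that for every unit vector $v$, the variable $\langle x,v\rangle$ has second moment at least $c_0>0$ and sub-Gaussian norm at most $C_0$. Let $\|\theta^*\|_0\le s$ and $\|\theta^*\|_2\le b$.

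In the *logistic model*, $y$ is Bernoulli with log-odds $\langle x,\theta^*\rangle$, and we use the logistic loss. In the *linear model*, $y-\langle x,\theta^*\rangle$ is symmetric noise independent of $x$, and we use the $\log\cosh$ loss.

**Corollary 4.4.** *In either model there is a constant $C$, depending only on $c_0,C_0,b$ and the noise law, with the following property. If*

$$d\ge n\ge\frac{Cs\log d}{\varepsilon}\sqrt{\min\{s,\log(n/\delta)\}},$$

*then with probability at least $1-1/(R+1)-5/d$,*

$$\|\widehat\theta-\theta^*\|_2^2\le C\left(\frac{s\log d}{n}+\frac{(s\log d)^2}{n^2\varepsilon^2}\min\Big\{s,\log\frac n\delta\Big\}\right).$$

**Computation.** The estimator solves at most $R(1+\log_2n)$ strongly convex programs of the form (1). As in the classical analysis of objective perturbation, the guarantees concern exact minimizers.

**Sample.** In the usual range $\delta\le1/n$, the last factor is at most $2\log(1/\delta)$. The bound then contains no power of $\log n$, and not knowing $s$ costs only a constant. It exceeds the order of the lower bounds of Cai, Wang and Zhang by the factor $\min\{s,\log(1/\delta)\}$ in the privacy term. Those bounds are stated for expected loss, under their own regularity conditions. We do not close this remaining gap: Theorem 4.2 concerns the perturbed Lasso, not all private estimators.

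## 5 Proofs

### 5.1 Proof of Remark 2.1

By strong convexity the solution is unique. A vector $\theta$ is the solution exactly when no variable of its top-set is deleted and (3) holds for all undeleted variables.

Fix $T$ and a sign vector $\zeta\in\{\pm1\}^T$. On vectors that vanish outside $T$, the map $\Phi(\theta_T)=g_T(\theta)+\lambda\zeta$ is continuously differentiable with Jacobian $H_{TT}\succeq\gamma I$. It is strongly monotone, hence injective.

Let $S$ be a Borel set of vectors with top-set $T$ and signs $\zeta$. The solution lies in $S$ exactly when three things hold:

- no variable of $T$ is deleted;
- $Z_T\in\Phi(S)$;
- with $\theta=\Phi^{-1}(Z_T)$, each $i\in B$ is either deleted or satisfies $|Z_i-g_i(\theta)|\le\lambda$.

Given $Z_T$, the events for different $i\in B$ are independent. The substitution $Z_T=\Phi(\theta_T)$ gives (4). ∎

### 5.2 Proof of Remark 2.2

Each top-set factor is a translate of the log-concave function $f$. Each bottom-set factor is the integral over $\xi$ of $f(g_i(\theta)+v_i+\xi)\,\mathbb 1\{|\xi|\le\lambda\}$, which is jointly log-concave in $(v_i,\xi)$. Integrating a log-concave function over some of its variables preserves log-concavity (Prékopa, 1973). ∎

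### 5.3 Proof of Remark 2.3

Let $P_t,P_t'$ be the accepted measures of trial $t$ on two neighbors, with total masses $m_t,m_t'$. We compare the first dataset at $\pi$ with the second at $\pi'=e^{-\varepsilon_1}\pi$. Put

$$\Pi_t=\prod_{r<t}(1-\pi m_r),\qquad\Pi_t'=\prod_{r<t}(1-\pi'm_r').$$

Since $\pi'm_r'\le\pi m_r+\delta_1$ and all factors lie in $[0,1]$, telescoping gives $\Pi_t\le\Pi_t'+N\delta_1$. Also $\pi P_t(S)\le e^{2\varepsilon_1}\pi'P_t'(S)+\delta_1$. As $e^{2\varepsilon_1}\le2$, we obtain

$$\Pi_t\,\pi P_t(S)\le e^{2\varepsilon_1}\Pi_t'\,\pi'P_t'(S)+(2N+1)\delta_1 .$$

Given $\pi$, the output lies in $S$ with probability $A_\pi(S)=\sum_{t\le N}\Pi_t\,\pi P_t(S)+\mathbb 1\{\bot\in S\}\Pi_{N+1}$. Hence $A_\pi(S)\le e^{2\varepsilon_1}A'_{\pi'}(S)+4N^2\delta_1$. The claim follows by integrating over $\pi$, because

$$\int_0^1A'_{e^{-\varepsilon_1}\pi}(S)\,d\pi\le e^{\varepsilon_1}\int_0^1A'_\pi(S)\,d\pi.\qquad∎$$

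### 5.4 Proof of Theorem 4.1

Let $D'$ arise from $D$ by replacing $z$ with $z'$, and let $g',H'$ refer to $D'$. By symmetry it suffices to show $P_D(S)\le e^\varepsilon P_{D'}(S)+\delta$.

Let $V=\{v'-v:v'\in V_{z'},\,v\in V_z\}$. Then $|V|\le K^2$ and $V\subseteq[-2,2]^d$. For every $\theta$, the vector $g'(\theta)-g(\theta)$ lies in the convex hull of $V$. By Remark 2.1,

$$p_{D'}(\theta\mid\lambda)=\det H'_{TT}(\theta)\;W\big(\theta;g'(\theta)-g(\theta)\big).\tag{9}$$

We first compare the determinants. Write $H=H^0+\nabla^2\ell(\theta;z)$, so that $H'\succeq H^0\succeq\gamma I$. We use $\det(I+X)\le e^{\operatorname{Tr}X}$ for $X\succeq0$. For $|T|\le M$ this gives

$$\frac{\det H_{TT}}{\det H'_{TT}}\le\frac{\det H_{TT}}{\det H^0_{TT}}\le\exp\Big(\frac{\operatorname{Tr}\,(\nabla^2\ell(\theta;z))_{TT}}{\gamma}\Big)\le e^{M/\gamma}\le e^{\varepsilon/2}.\tag{10}$$

**The case $M\le L$.** As in the sparse vector technique, we shift the threshold, comparing $D$ at $\lambda$ with $D'$ at $\lambda+2$. Since $\|g'-g\|_\infty\le2$, each bottom-set interval in (4) for $D'$ contains the one for $D$. The argument of each top-set factor moves by at most $4$. Thus, for $|T|\le M$,

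$$p_D(\theta\mid\lambda)\le e^{\varepsilon/2+4M/\sigma}\,p_{D'}(\theta\mid\lambda+2).$$

The density of the penalty at $\lambda$ is at most $e^{2/\sigma}$ times its density at $\lambda+2$. Moreover $(4M+2)/\sigma\le\varepsilon/2$. Integrating over $\lambda$ gives $P_D(S)\le e^\varepsilon P_{D'}(S)$.

**The case $M>L$.** Fix $\lambda$ and let $\kappa=e^{2/\sigma}-1$. The following lemma is the main step. It charges the likelihood ratio of the entire bottom-set to the top-set.

**Lemma 5.1.** *Let $v\in[-2,2]^d$ be fixed, let $a\ge1$, and suppose $u=a\kappa\le1/6$. If $\widehat\theta$ has density $p_D(\cdot\mid\lambda)$, then*

$$\mathbb E\left[\Big(\frac{W(\widehat\theta;0)}{W(\widehat\theta;v)}\Big)^{a}\,e^{-7u^2\|\widehat\theta\|_0}\right]\le1 .$$

Take $a=3L/\varepsilon$. Since $L\ge1$, we have $a\ge1$ and $\sigma\ge40\sqrt{ML}/\varepsilon\ge40$. Therefore $\kappa\le2.1/\sigma$ and $u\le\frac16\sqrt{L/M}\le\frac16$. For each $v\in V$, Markov's inequality gives

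$$\mathbb P\big[\|\widehat\theta\|_0\le M,\ W(\widehat\theta;0)>e^{\varepsilon/2}W(\widehat\theta;v)\big]\le e^{7u^2M-a\varepsilon/2}\le e^{7L/36-3L/2}\le\frac{\delta}{K^2}.$$

So, outside a set of $\theta$ of probability at most $\delta$, every accepted $\theta$ satisfies

$$W(\theta;0)\le e^{\varepsilon/2}\min_{v\in V}W(\theta;v)\le e^{\varepsilon/2}\,W\big(\theta;g'(\theta)-g(\theta)\big).$$

The second inequality is Remark 2.2, since a concave function on the convex hull of $V$ attains its minimum on $V$. This is what allows the shift to depend on the solution.

Together with (9) and (10), we get $p_D(\theta\mid\lambda)\le e^\varepsilon p_{D'}(\theta\mid\lambda)$ for accepted $\theta$ outside the exceptional set. Integrating over $S$ and then over $\lambda$ completes the proof. ∎

### 5.5 Proof of Lemma 5.1

We bound the integrand by the density of another perturbed Lasso, with tilted noise and random deletions.

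For $|w|\le\kappa$, Taylor's theorem gives

$$(1+w)^{-a}\le1-aw+\tfrac12a(a+1)w^2(1-|w|)^{-a-2}\le1-aw+2a^2w^2.\tag{11}$$

The last step uses $a\ge1$ and $(1-|w|)^{a+2}\ge(1-|w|)^{3a}\ge1-3u\ge1/2$.

Define $w_i(\xi)=f(\xi+v_i)/f(\xi)-1$. Then $|w_i|\le\kappa$ and $\int fw_i=0$. Hence

$$f_i=f\cdot(1-aw_i)$$

is a probability density, and $f_i\ge\frac56f$. Set $\eta=3u^2\le1/12$. The function

$$p_D(\theta\mid\lambda)\Big(\frac{W(\theta;0)}{W(\theta;v)}\Big)^a\tag{12}$$

equals $\det H_{TT}(\theta)$ times one factor for each variable. We bound these factors in turn.

For $i\in T$, let $\xi=g_i(\theta)+\lambda\operatorname{sign}\theta_i$. By (11), the factor is

$$f(\xi)\big(1+w_i(\xi)\big)^{-a}\le f_i(\xi)+2u^2f(\xi)\le(1+\eta)f_i(\xi).\tag{13}$$

For $i\in B$, let $I=[g_i(\theta)-\lambda,\,g_i(\theta)+\lambda]$ and put

$$q=\int_If,\qquad\bar w=\frac1q\int_Ifw_i,\qquad\tilde q=\int_If_i=q(1-a\bar w).$$

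The factor is $q(1+\bar w)^{-a}$. Clearly $|\bar w|\le\kappa$. Because $\int fw_i=0$, we also have $q|\bar w|=|\int_{I^c}fw_i|\le\kappa(1-q)$. Multiplying these two bounds and using $f_i\ge\frac56f$ on $I^c$ gives

$$q\bar w^2\le\kappa^2(1-q)\le\tfrac65\kappa^2(1-\tilde q).$$

By (11),

$$q(1+\bar w)^{-a}\le\tilde q+\tfrac{12}5u^2(1-\tilde q)\le\eta+(1-\eta)\tilde q.\tag{14}$$

Let $\tilde p$ be the density (4) for the dataset $D$, noise densities $f_i$ and deletion probability $\eta$. The right side of (14) is exactly its bottom-set factor. The right side of (13) is $(1+\eta)/(1-\eta)$ times its top-set factor. Since $\log\frac{1+\eta}{1-\eta}\le\frac{2\eta}{1-\eta}\le7u^2$, the function (12) is at most $e^{7u^2|T|}\tilde p(\theta)$. By Remark 2.1, $\tilde p$ integrates to one, which proves the lemma. ∎

### 5.6 Proof of Theorem 4.2

Let all records vanish outside the first $M$ coordinates. On those coordinates, let $n-1$ records equal $(1,\dots,1)$. The last record is $(1,-1,\dots,1,-1)$ in $D$, and its negative in $D'$. If $c_i$ is the $i$-th column sum, then $\gamma\widehat\theta_i$ is $c_i+Z_i$ soft-thresholded at $\lambda$.

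For $i\le M/2$, let $Y_i=\operatorname{sign}(c_{2i-1}+Z_{2i-1}-c_{2i}-Z_{2i})$. These signs are independent. Each equals $-1$ with probability $r$ under $D$, and with probability $1-r$ under $D'$, where

$$r=\mathbb P[Z_1-Z_2>2]=\tfrac12(1+1/\sigma)e^{-2/\sigma}\le\tfrac12e^{-1/\sigma}.$$

In particular $(1-r)/r\ge e^{1/\sigma}$. Let $t=\sqrt{kM}/4$, and let $p,p'$ be the probabilities of $\sum_iY_i\ge t$ under $D,D'$. A sign pattern has likelihood ratio $((1-r)/r)^{\sum_iY_i}$, so $p'\le e^{-t/\sigma}p$.

To bound $p$ from below, split the $M/2$ signs into $k$ blocks, each of size at least $M/(4k)$. By the Paley–Zygmund inequality and symmetry, a sum of $m$ fair signs is at least $\sqrt m/2$ with probability at least $3/32$. Under $D$ the signs are biased upward, so

$$p\ge(3/32)^k>11^{-k}\ge8\delta/\varepsilon.\tag{15}$$

Let $S$ consist of the vectors that are positive on $[M]$, vanish elsewhere, and satisfy $\sum_i\operatorname{sign}(\theta_{2i-1}-\theta_{2i})\ge t$. The event that $|Z_i|\le\lambda$ for all $i>M$ is independent of the $Y_i$, and has probability $q\ge1-de^{-\lambda_0/\sigma}\ge1/2$.

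Since $c_i\ge n-2$ for $i\le M$, the condition on $n$ and a union bound over $Z_0,\dots,Z_M$ show that $\widehat\theta_1,\dots,\widehat\theta_M$ are all positive with probability at least $1-\delta$. Thus $P_D(S)\ge qp-\delta$, while $P_{D'}(S)\le qp'$.

If $t/\sigma\ge2\varepsilon$, closeness gives $qp(1-e^{-\varepsilon})\le2\delta$, and so $p\le8\delta/\varepsilon$. This contradicts (15). Hence $\sigma>t/(2\varepsilon)$. ∎

### 5.7 Proof of Theorem 4.3

We use a deterministic bound on both the error and the sparsity of (1).

**Lemma 5.2.** *Let $D$ be $(s,\mu,\nu)$-regular at $\theta^*$. Suppose that*

$$\|Z-\nabla\mathcal L_D(\theta^*)\|_\infty\le\lambda/2,\qquad\gamma\|\theta^*\|_2\le\lambda\sqrt s/2,\qquad2\lambda\sqrt s<n\mu .$$

*Then the solution of (1) satisfies $\|\widehat\theta\|_0\le M_*$ and $\|\widehat\theta-\theta^*\|_2\le2\lambda\sqrt s/(n\mu)$.*

Draw the noise of all $N\le d^2$ trials in advance. With probability at least $1-(d+1)d^2\cdot d^{-5}\ge1-1/d$, every trial has $|Z_i|\le5\sigma_M\log d$ for $i=0,\dots,d$, where $M$ is its order. Assume this event.

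Consider a trial of order $M\le M_*$. Its penalty satisfies $\lambda_M\le\lambda\le\frac32\lambda_M\le\frac32\lambda_{M_*}$. The first hypothesis of the lemma follows from (5) and (6), and the third from $3\lambda_{M_*}\sqrt s<n\mu$.

For the second, $M<36(\nu/\mu)s$ gives $\|\theta^*\|_2\le96\sqrt{s/M}\,\log d$. Also $\lambda\ge1200\sqrt M\log d/\varepsilon$. Therefore

$$\gamma_M\|\theta^*\|_2\le576\sqrt{Ms}\,\log d/\varepsilon\le\lambda\sqrt s/2 .$$

So every trial of order at most $M_*$ has a solution with the claimed sparsity and error, and every trial of order $M_*$ accepts if it is run. All $R$ trials of order $M_*$ are skipped with probability $\int_0^1(1-\pi)^Rd\pi=1/(R+1)$. Otherwise the first accepted trial has order at most $M_*$. ∎

### 5.8 Proof of Lemma 5.2

Let $S_*$ be the support of $\theta^*$, and let $m=M_*-s\ge17(\nu/\mu)s$. Let $\tilde\theta$ minimize the objective in (1) among vectors with at most $m$ nonzero entries outside $S_*$. We bound the error of $\tilde\theta$ and then show that $\tilde\theta=\widehat\theta$.

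Put $\Delta=\tilde\theta-\theta^*$, so that $\|\Delta\|_0\le M_*$. Define

$$w=Z-\nabla\mathcal L_D(\theta^*),\qquad\bar H=\int_0^1\nabla^2\mathcal L_D(\theta^*+t\Delta)\,dt,\qquad Q=\Delta^\top\bar H\Delta .$$

Note that $\bar H\Delta=\nabla\mathcal L_D(\tilde\theta)-\nabla\mathcal L_D(\theta^*)$. For $i\in S_*\cup\operatorname{supp}\tilde\theta$, optimality in coordinate $i$ gives

$$(\bar H\Delta)_i=w_i-\lambda\zeta_i-\gamma\tilde\theta_i,\tag{16}$$

where $\zeta_i$ is a subgradient of $|\cdot|$ at $\tilde\theta_i$.

Multiply (16) by $\Delta_i$ and sum. Outside $S_*$ we have $(w_i-\lambda\zeta_i)\Delta_i\le0$. Also $-\langle\tilde\theta,\Delta\rangle\le\|\theta^*\|_2\|\Delta\|_2$. Hence

$$Q\le\big(\tfrac32\lambda\sqrt s+\gamma\|\theta^*\|_2\big)\|\Delta\|_2\le2\lambda\sqrt s\,\|\Delta\|_2 .$$

By (7) and the monotonicity of directional derivatives of a convex function, $Q\ge n\mu\min\{\|\Delta\|_2^2,\|\Delta\|_2\}$. As $2\lambda\sqrt s<n\mu$, it follows that

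$$\|\Delta\|_2\le\frac{2\lambda\sqrt s}{n\mu},\qquad Q\le\frac{4\lambda^2s}{n\mu}.$$

Suppose that $\tilde\theta$ has exactly $m$ nonzero entries outside $S_*$. By (16), each of them has $|(\bar H\Delta)_i|\ge\lambda/2$. Let $e$ carry the signs of $\bar H\Delta$ on these $m$ coordinates and vanish elsewhere. The Cauchy–Schwarz inequality and (8) give

$$\frac{m^2\lambda^2}{4}\le(e^\top\bar H\Delta)^2\le(e^\top\bar He)\,Q\le n\nu m\cdot\frac{4\lambda^2s}{n\mu}.$$

Thus $m\le16(\nu/\mu)s$, a contradiction.

So $\tilde\theta$ has fewer than $m$ such entries, and any single coordinate can be changed without violating the constraint. It is therefore optimal in each coordinate separately, which is condition (3). Hence $\tilde\theta=\widehat\theta$. ∎

### 5.9 Proof of Corollary 4.4

We verify regularity, with constants $\mu,\nu$ that do not depend on $s$, $n$ or $d$. In both models, $\nabla\ell(\theta^*;z)$ has mean zero and entries in $[-1,1]$. Hoeffding's inequality gives (6) with probability at least $1-2/d$.

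By the Paley–Zygmund inequality there are constants $a,c>0$ with $\mathbb P[|\langle x,v\rangle|\ge a]\ge3c$ for all unit $v$. Let $r=\langle x,\theta^*\rangle$ in the logistic model and $r=y-\langle x,\theta^*\rangle$ in the linear model. For a large enough constant $A$, the event

$$E_v=\{a\le|\langle x,v\rangle|\le A,\ |r|\le A\}$$

has probability at least $c$ for all unit $v$.

Fix a set of $m$ coordinates, and let $v$ range over the unit vectors supported on it. We use two standard uniform bounds (Vershynin, 2018, Chapters 4 and 8).

- The events $E_v$ form a class of VC dimension $O(m)$. By the VC and bounded differences inequalities, each of them contains at least $cn/2$ records, except with probability $e^{C'm-c'n}$.
- By Bernstein's inequality on a net, $\sum_j\langle x_j,v\rangle^2\le\nu n$ for all such $v$, with $\nu$ a constant, except with probability $e^{C'm-c'n}$.

In both models $\nabla^2\ell\preceq xx^\top$, so the second bound gives (8) on the chosen coordinates. For a record in $E_v$ and $t\in[0,1]$, we have $v^\top\nabla^2\ell(\theta^*+tv;z)\,v\ge ha^2$. Here $h>0$ is the minimum on $[-2A,2A]$ of the second derivative of $\log(1+e^\xi)$ or of $\log\cosh\xi$, according to the model. So the first bound gives (7) on the chosen coordinates, with $\mu=cha^2/2$.

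Enlarge $\nu$ if necessary so that $\nu\ge\mu$. These constants determine $M_*=O(s)$. Take $m=M_*$ and a union bound over at most $d^{M_*}$ sets of coordinates. For $C$ large, (7) and (8) together fail with probability at most $2/d$.

Finally, $K=2$ and $N\le n^2$ give $\Lambda=O(\log(n/\delta))$. For $C$ large, the assumed lower bound on $n$ and $d$ implies the remaining hypotheses of Theorem 4.3, and that theorem gives the claim. ∎
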